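# Global convergence and instability for the second order ensemble Langevin method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Stuart and Wang introduced a second order mean field Langevin equation preconditioned by its own covariance. They proved that it converges when the target is Gaussian and the initial law is a Gaussian close to equilibrium. We remove these restrictions. For Gaussian targets we prove global convergence for every damping parameter $\gamma>0$, with the optimal exponent and with explicit, dimension-free bounds on the covariance. For smooth targets satisfying a Poincaré inequality we prove exponential convergence whenever $\gamma\ge\frac32+6\sqrt{H(0)}$, where $H(0)$ is the initial relative entropy. The exponent is uniform over log-concave targets in all dimensions. For Lipschitz perturbations of a quadratic potential, one sufficiently large $\gamma$ works for all non-degenerate sub-Gaussian initial laws. Finally, we construct a target in this last class whose Gibbs measure is linearly unstable for all small $\gamma$.

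**Keywords.** Bayesian inverse problems; ensemble method; second order Langevin equation; nonlinear Fokker–Planck equation; comparison principle; hypocoercivity.

## 1. Introduction

### 1.1. Set-Up

Let $\pi\propto\exp(-\Phi)$ be a probability density on $\mathbb R^N$ with mean $q_*$ and covariance $B$. To sample it, Liu, Stuart and Wang [14] use particle approximations of the mean field equation
$$
dq=p\,dt,\qquad dp=-C\,\nabla\Phi(q)\,dt-\gamma p\,dt+\sqrt{2\gamma C}\,dW,\qquad C(t)=\operatorname{Cov}(q(t)).\tag{1.1}
$$
Here $\gamma>0$ and $W$ is a standard Brownian motion. We write $\rho_t$ for the law of $z=(q,p)$ at time $t$, and we consider only laws with finite second moments. The Gibbs measure $\Pi=\pi\otimes\mathsf N(0,B)$ is stationary.

We ask whether $\rho_t\to\Pi$, and how fast. The difficulty is that $C$ also acts as the mass matrix. A moving mass matrix does work on the system, so relative entropy need not decrease.

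### 1.2. Literature Review

The closest earlier work is [14, Section 5], which treats quadratic $\Phi$. It shows that Gaussian laws stay Gaussian and classifies the steady states of the moment equations. The non-degenerate steady state is shown to attract an unspecified open set, at a rate independent of the problem. Convergence for the nonlinear Fokker–Planck equation is listed there as open. The recent account in [18] also records only local convergence for (1.1), and we know of no stronger result.

Much more is known about the first order analogue of (1.1), introduced in [12], which does dissipate relative entropy. Gaussian targets are treated in [12, 5, 3], and Lipschitz perturbations of them in [16]. Tan and Chen [19] obtain affine invariant rates under log-Sobolev or Poincaré inequalities. For finite ensembles see [13, 18] and the references in [19].

Our proofs borrow several ideas.

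- At $\gamma=0$ the covariance equations come from a matrix quartic oscillator, an integrable system of the type studied in [11]. The shifted matrix in Lemma 6.1 is modelled on the Lax matrices of such systems.
- Our hypocoercive corrector is of Dolbeault–Mouhot–Schmeiser type [8], and is estimated by Bochner's formula as in [4, 10].
- Bounding the covariance first crudely, through marginal densities, and then sharply near equilibrium parallels [19].
- The variable $q+p/\gamma$ and the associated energy are classical; see for example [9].

### 1.3. Our Contributions

1. For linear inverse problems we prove global convergence for every $\gamma>0$, with explicit dependence on the initial law, which need not be Gaussian (Proposition 3.1). The key is a comparison principle between the matrix covariance equations and a scalar equation.
2. We identify the basin of attraction exactly and show that our exponents are optimal (Proposition 3.2).
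3. For non-Gaussian targets we prove exponential convergence under a damping condition that involves only the initial relative entropy (Proposition 4.2). This extends problem-independent rates from Gaussian to log-concave targets (Corollary 4.3).
4. For Lipschitz perturbations of Gaussians we remove the dependence of the damping on the initial law (Proposition 4.4).
5. We show that, outside the Gaussian case, weak damping can destabilize the Gibbs measure (Proposition 4.5).

Section 2 describes the inverse problem and fixes notation. Sections 3 and 4 state the linear and nonlinear results, and Section 5 lists what remains open. The proofs are in the appendix, Section 6.

## 2. Inverse Problem

Suppose that $y=\mathcal G(q)+\eta$, with prior $q\sim\mathsf N(0,\Gamma_0)$ and independent noise $\eta\sim\mathsf N(0,\Gamma)$, both non-degenerate. The posterior has potential
$$
\Phi(q)=\tfrac12|\Gamma^{-1/2}(y-\mathcal G(q))|^2+\tfrac12|\Gamma_0^{-1/2}q|^2 .\tag{2.1}
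$$
If $\mathcal G$ is linear, then $\pi=\mathsf N(q_*,B)$. If $\mathcal G$ and its derivatives are bounded, then $\Phi$ is a positive definite quadratic plus a Lipschitz function.

Equation (1.1) is affine invariant [14, Subsection 4.2]. Unless stated otherwise, we work in the *normalized coordinates* $B^{-1/2}(q-q_*)$ and $B^{-1/2}p$, in which $\pi$ has mean zero and covariance $I$.

We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $W_2$ for the Wasserstein distance. Symmetric matrices are ordered as quadratic forms. A scalar in a matrix expression means that multiple of $I$. Hats on $q$ and $p$ denote centering.

## 3. Mean Field Model For Linear Inverse Problems

In this section $\Phi(q)=|q|^2/2$. Let $m_0$ be the mean of $\rho_0$, and write the covariance of $\rho_t$ as $\Sigma=\begin{pmatrix}X&Z\\Z^T&Y\end{pmatrix}$, so that $X=C$. As in [14], Itô's formula gives
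$$
\dot X=Z+Z^T,\qquad \dot Z=Y-X^2-\gamma Z,\qquad \dot Y=-XZ-Z^TX-2\gamma Y+2\gamma X.\tag{3.1}
$$
Let $\lambda$ be the smallest positive root of
$$
\lambda(\gamma-\lambda)(2\gamma-\lambda)+6\lambda=4\gamma,\tag{3.2}
$$
and put $\omega=\min\{\lambda,\ \frac12\operatorname{Re}(\gamma-\sqrt{\gamma^2-4})\}$. The following is proved in Subsection 6.1.

**Proposition 3.1.** *Let $\gamma>0$, and let $\rho_0$ be any law with $\kappa^{-1}\le\Sigma(0)\le\kappa$. Then (1.1) has a unique global solution, and for all $t\ge0$*
$$
(1+4\kappa^4e^{-\lambda t})^{-1/2}\le X(t)\le1+2\kappa e^{-\lambda t},\qquad |\Sigma(t)-I|\le10\kappa^4e^{-\lambda t}.\tag{3.3}
$$
*Moreover there is a constant $c_\gamma$, depending only on $\gamma$, such that*
$$
\begin{aligned}
W_2(\rho_t,\Pi)&\le c_\gamma\kappa^8(\sqrt N+|m_0|)\,e^{-\omega t}&&\text{for }t\ge0,\\
\mathrm{KL}(\rho_t\,|\,\Pi)&\le c_\gamma\kappa^{16}(N+|m_0|^2)\,e^{-2\omega t}&&\text{for }t\ge c_\gamma(1+\log\kappa).
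\end{aligned}\tag{3.4}
$$

The next result, proved in Subsection 6.2, covers degenerate initial data such as $p(0)=0$. It also shows that the exponents cannot be improved.

**Proposition 3.2.** *Let $\gamma>0$.*

*(i) $W_2(\rho_t,\Pi)\to0$ if and only if $X(0)+Y(0)$ is positive definite. In that case $\Sigma(t)>0$ for all $t>0$, so Proposition 3.1 applies from any positive time.*

*(ii) There is a Gaussian $\rho_0$ with $\Sigma(0)>0$ and $\inf_te^{\lambda t}|\Sigma(t)-I|>0$. There is also one with $\inf_te^{\omega t}W_2(\rho_t,\Pi)>0$.*

**Remark 3.3.** Equation (3.2) is the characteristic equation found by linearization in [14]. It is shown there that $\lambda$ is largest at $\gamma=2\sqrt2-1\approx1.83$. At this value $\omega=\lambda=2\sqrt2-2$, so the locally optimal damping is also globally optimal. By (3.4), a badly scaled initial law costs only an additional time $O(\log\kappa)$.

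## 4. Mean Field Model For Nonlinear Inverse Problems

**Assumption 4.1.** The potential $\Phi$ is smooth, its second and third derivatives are bounded, and $\pi$ satisfies a Poincaré inequality.

The estimates below involve three affine invariant constants, defined in normalized coordinates:

- $P\ge1$ is such that $\operatorname{Var}_\pi g\le P\int|\nabla g|^2d\pi$ for all $g$;
- $K\ge0$ is such that $\nabla^2\Phi\ge-K$;
- $b$ bounds the density of $e\cdot q$ under $\pi$ for all unit vectors $e$. One may take $b=\int|\nabla\Phi|\,d\pi$.

### 4.1. A Target-Independent Damping Condition

We compare $\rho_t$ with the Gibbs measure for the current mass matrix:
$$
H(t)=\mathrm{KL}\big(\rho_t\,\big|\,\pi\otimes\mathsf N(0,C(t))\big),\qquad \chi(t)^2=\chi^2\big(\rho_t\,\big|\,\pi\otimes\mathsf N(0,C(t))\big).
$$
These quantities are affine invariant. They dominate the corresponding divergences of the law of $q(t)$ from $\pi$.

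**Proposition 4.2.** *Let Assumption 4.1 hold. Suppose that $C(0)>0$, that $\chi(0)<\infty$, and that*
$$
\gamma\ge\tfrac32+6\sqrt{H(0)}.\tag{4.1}
$$
*Then (1.1) has a unique global solution, $H$ is non-increasing, and*
$$
\chi(t)^2\le c_*\,\chi(0)^2e^{-\nu t},\qquad \nu=\frac{\gamma}{320\,P\,(\gamma^2+K)}.\tag{4.2}
$$
*The constant $c_*$ depends only on upper bounds for $P$, $b$ and $\chi(0)$. One may take $c_*=25$ if $\chi(0)^2\le1/(125P)$. Furthermore $|C-I|\le2\sqrt P\chi+\chi^2$, so $\rho_t\to\Pi$ exponentially fast in total variation.*

The proof is in Subsection 6.3. Condition (4.1) admits the value $\gamma\approx1.83$ of Remark 3.3 whenever $H(0)\le1/400$.

For convex $\Phi$ we may take $K=0$, and $b=1$ by [15, Lemma 5.5]. The recently proved Kannan–Lovász–Simonovits conjecture [2, Theorem 1.1] states that every isotropic log-concave measure has Poincaré constant at most a universal constant $C_{\rm KLS}$. Substituting these values gives the following.

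**Corollary 4.3.** *If in addition $\Phi$ is convex, then*
$$
\chi(t)^2\le c_*\chi(0)^2\exp\big(-t/(320\,C_{\rm KLS}\,\gamma)\big),
$$
*where $c_*$ depends only on $\chi(0)$.*

### 4.2. Global Convergence

For the following class of targets, proved in Subsection 6.4 to be globally attracting, the damping can be chosen independently of the initial law.

**Proposition 4.4.** *Let $\Phi$ be smooth with bounded second and third derivatives. Suppose that, in some affine coordinates, $\Phi(q)=|q|^2/2+\Psi(q)$ with $|\nabla\Psi|\le L$. There is $\gamma_0=\gamma_0(N,L)$ with the following property.*

*Let $\gamma\ge\gamma_0$, let $C(0)>0$, and let $\mathbb E\exp(a|z(0)|^2)<\infty$ for some $a>0$. Then (1.1) has a unique global solution, and $\chi(t)^2=O(e^{-\nu t})$ as $t\to\infty$, with $\nu$ as in (4.2).*

The initial law may be singular and arbitrarily far from $\Pi$. The result covers (2.1) whenever $\mathcal G$ is smooth and bounded with bounded derivatives.

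### 4.3. Instability At Weak Damping

Put $\rho=(1+\varepsilon g)\Pi$ in the Fokker–Planck equation of (1.1). To first order $C=I+\varepsilon E$, where $E=E(g)=\int q\otimes q\,g\,d\Pi$. The variation of $C$ contributes the source $-p\cdot E\nabla\Phi+\gamma(p\cdot Ep-\operatorname{tr}E)$. The linearized equation is therefore
$$
\partial_tg=\mathcal L^*\big(g-\tfrac12\,p\cdot E(g)p\big),\qquad \mathcal L^*=-p\cdot\nabla_q+\nabla\Phi\cdot\nabla_p+\gamma(\Delta_p-p\cdot\nabla_p).\tag{4.3}
$$

**Proposition 4.5.** *There exist $\gamma_1>0$ and a potential on $\mathbb R^3$ satisfying the hypotheses of Proposition 4.4, with $\Psi$ bounded, such that the following holds. For every $\gamma\in(0,\gamma_1)$, equation (4.3) has a solution $e^{st}g$ with $\operatorname{Re}s>0$, $0\ne g\in L^2(\Pi)$ and $\int g\,d\Pi=0$.*

The mechanism is a resonance, analogous to a Krein collision in Hamiltonian mechanics. For a Gaussian target at $\gamma=0$, the covariance oscillates with frequency $\sqrt6$. In Subsection 6.5 we add a second well of small mass, in which two normal frequencies differ by $\sqrt6$.

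## 5. Conclusions

For linear inverse problems, the basin of attraction and the global exponent of (1.1) are now known exactly, for every damping parameter. For nonlinear problems, sufficient damping gives exponential convergence, while weak damping can give linear instability.

Several questions remain open. We do not know whether a log-concave target can be unstable. Nor do we know whether the dependence on $H(0)$ in (4.1) can be removed beyond Proposition 4.4. Our bound on $c_*$ is crude when $\chi(0)$ is large. Finally, the results concern the mean field model with exact gradients. They do not cover finite ensembles, or the derivative-free approximation of [14] when $\mathcal G$ is nonlinear.

## 6. Appendix

### 6.1. Proof of Proposition 3.1

For a scalar function $x\in C^3$ define
$$
y=\tfrac12\ddot x+\tfrac\gamma2\dot x+x^2,\qquad k=\gamma(2-x)-\tfrac32\dot x,\qquad 2r=\dddot x+3\gamma\ddot x+(2\gamma^2+6x)\dot x+4\gamma x(x-1).
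$$
Given a solution $\Sigma$ of (3.1), define also
$$
\Sigma_x=\begin{pmatrix}x&\dot x/2\\ \dot x/2&y\end{pmatrix},\qquad R=\Sigma-\Sigma_x-\begin{pmatrix}0&0\\0&\frac x2(X-x)\end{pmatrix}.
$$

**Lemma 6.1 (Comparison principle).** *The following hold on the interval of existence of $\Sigma$.*

*(a) If $k\ge0$, $r\le0$ and $R(0)\ge0$, then $R(t)\ge0$.*

*(b) If $X\ge0$, $r\ge0$, $r+kx\ge0$ and $R(0)\le0$, then $R(t)\le0$.*

*Proof.* We claim that
$$
\dot R=\mathcal AR+R\mathcal A^T+\begin{pmatrix}0&0\\0&kR_{11}-r\end{pmatrix},\qquad \mathcal A=\begin{pmatrix}0&I\\-X-x/2&-\gamma\end{pmatrix}.\tag{6.1}
$$
The $(1,1)$ block of $\mathcal AR+R\mathcal A^T$ is $Z+Z^T-\dot x=\dot R_{11}$. Its $(1,2)$ block is
$$
R_{22}-(X-x)(X+\tfrac x2)-\gamma R_{12}=Y-X^2-\gamma Z-(y-x^2-\tfrac\gamma2\dot x)=\dot R_{12}.
$$
Its $(2,2)$ block is
$$
-XZ-Z^TX-\tfrac x2(Z+Z^T)+\dot x(X+\tfrac x2)-2\gamma(Y-y)+\gamma x(X-x).
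$$
On the other hand,
$$
\dot R_{22}=-XZ-Z^TX-2\gamma Y+2\gamma X-\dot y-\tfrac{\dot x}2(X-x)-\tfrac x2(Z+Z^T-\dot x).
$$
The second expression minus the first is $k(X-x)-(\dot y+x\dot x+2\gamma y-2\gamma x)=kR_{11}-r$. This proves (6.1).

Now regard $X$ as given, and write $k=k_+-k_-$. Then (6.1) is the linear equation
$$
\dot R=\mathcal AR+R\mathcal A^T+k_+\operatorname{diag}(0,R_{11})+\operatorname{diag}\big(0,\,k_-(x-X)-r\big).
$$
The first two terms generate congruences, and the third is an order-preserving linear map of $R$. By Duhamel's formula and Picard iteration, $R$ keeps any sign shared by $R(0)$ and the last term. In case (a) that term is non-negative. In case (b) it is non-positive, since $k_-(x-X)-r\le k_-x-r\le0$. ∎

Taking $x=0$ in (a) shows that $\Sigma(0)\ge0$ implies $\Sigma(t)\ge0$.

**Step 1: the root $\lambda$.** The left side of (3.2) minus the right side is negative at $0$. It equals $8\gamma^3/27$ at $2\gamma/3$, and $8/\gamma^3$ at $2/\gamma$. Hence $3\lambda<2\gamma$ and $\gamma\lambda<2$.

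With $a=\gamma/\lambda$, equation (3.2) reads $\lambda^2(a-1)(2a-1)=4a-6$. Put $\ell=2a-1$. Since $3(a-1)(2a-1)-4(4a-6)=6a^2-25a+27>0$, we obtain
$$
\lambda^2<\tfrac34,\qquad \lambda(\gamma-\lambda)=2-4/\ell.\tag{6.2}
$$

**Step 2: the upper barrier.** Take $x=1+u$ with $u=2\kappa e^{-\lambda t}$. By (3.2),
$$
r=(2\gamma-3\lambda)u^2\ge0,\qquad r+kx=\tfrac12(2\gamma-3\lambda)u^2+\tfrac32\lambda u+\gamma>0.
$$
By (6.2), $|\dot x|\le u$ and $y-x^2/2\ge(1+u^2)/2$. Hence at $t=0$
$$
\Sigma_x-\operatorname{diag}(0,x^2/2)\ge\operatorname{diag}\big(1+\tfrac u2,\ \tfrac12(1+u^2-u)\big)\ge\tfrac u2=\kappa .
$$
Since $X(0)\ge0$, this gives $R(0)\le0$. Lemma 6.1(b) yields $R\le0$. In particular $X\le x$, and then
$$
\Sigma\le\Sigma_x\le1+3u+u^2\le1+10\kappa^2e^{-\lambda t}.
$$

This step uses only $0\le\Sigma(0)\le\kappa$. So (3.1) has a global solution for every initial covariance. Inserting $X$ into (1.1) gives a linear SDE whose covariance is $\Sigma$. Conversely, the covariance of any solution of (1.1) solves (3.1). This proves existence and uniqueness.

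**Step 3: the lower barrier.** Take $x=(1+4\kappa^4e^{-\lambda t})^{-1/2}$ and put $n=1-x^2\in(0,1)$. Then
$$
\dot x=\tfrac\lambda2xn,\qquad \ddot x=\lambda\dot x(\tfrac32n-1),\qquad \dddot x=\lambda^2\dot x(1-\tfrac92n+\tfrac{15}4n^2).
$$
Thus $k\ge\gamma-3\lambda/4>0$. Using $\lambda^2-3\gamma\lambda+2\gamma^2+6=4a$, we find
$$
\frac{2r}{\dot x}=4a+\tfrac92\lambda(\gamma-\lambda)n+\tfrac{15}4\lambda^2n^2-6(1-x)-8a\,\frac{1-x}n .
$$
Since $1-x=1-\sqrt{1-n}\ge n/2+n^2/8+n^3/16$, it follows that
$$
\frac{2r}{n\dot x}\le\tfrac92\lambda(\gamma-\lambda)-3-a+n\big(\tfrac{15}4\lambda^2-\tfrac34-\tfrac a2\big).
$$
The right side is affine in $n$. By (6.2), its values at $n=0$ and $n=1$ are
$$
\tfrac{11}2-\tfrac{18}\ell-\tfrac\ell2\le\tfrac{11}2-6<0,\qquad \tfrac92+\tfrac{15}4\lambda^2-\tfrac{18}\ell-\tfrac{3\ell}4\le\tfrac{117}{16}-\sqrt{54}<0 .
$$
So $r\le0$.

Next, $0\le\dot x\le x/2$, $\gamma\dot x\le x$ and $\ddot x\le x/4$, so that $y-x^2/2\le9x/8$. At $t=0$ we have $x\le1/(2\kappa^2)$, and hence
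$$
\Sigma_x+\operatorname{diag}\big(0,\tfrac x2(X-x)\big)\le(\tfrac{11}8+\tfrac\kappa2)x\le2\kappa x\le\kappa^{-1}.
$$
Thus $R(0)\ge0$. Lemma 6.1(a) gives $X\ge x$, and then $\Sigma\ge\Sigma_x$.

Finally, $x\ge1-n$ and $\dot x\le n/2$. Also $y\ge x^2=1-n$, because $\ddot x\ge-\lambda\dot x$. So $\Sigma\ge1-5n/4\ge1-5\kappa^4e^{-\lambda t}$. This completes the proof of (3.3).

**Step 4: the law.** Let $M(t)$ be the fundamental matrix of $\dot q=p$, $\dot p=-Xq-\gamma p$. Let $\xi$ be an independent standard Gaussian. Then, in law,
$$
z(t)=Mz(0)+Q^{1/2}\xi,\qquad Q=\Sigma-M\Sigma(0)M^T\ge0 .
$$
Hence $|M|^2\le\kappa|\Sigma|\le11\kappa^3$.

When $X$ is replaced by $I$, the propagator is bounded by $c_\gamma e^{-\omega t}$. This includes the critical case $\gamma=2$, because then $\omega=\lambda<1$. With $t_0=\lambda^{-1}\log(10\kappa^4)$, (3.3) gives $\int_{t_0}^\infty|X-I|\,dt\le1/\lambda$. Gronwall's inequality from $t_0$ therefore yields, for all $t\ge0$,
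$$
|M(t)|\le c_\gamma\kappa^{11/2}e^{-\omega t},\qquad |Q-I|\le|\Sigma-I|+\kappa|M|^2\le c_\gamma\kappa^8e^{-\omega t}.
$$

Coupling $z(t)$ with $\xi$ gives
$$
W_2(\rho_t,\Pi)\le|M|(\mathbb E|z(0)|^2)^{1/2}+\sqrt{2N}\,|Q-I|.
$$
Once $|Q-I|\le1/2$, convexity of relative entropy gives
$$
2\,\mathrm{KL}(\rho_t|\Pi)\le\mathbb E|Mz(0)|^2+\operatorname{tr}(Q-I-\log Q)\le|M|^2\,\mathbb E|z(0)|^2+2N|Q-I|^2 .
$$
Since $\mathbb E|z(0)|^2\le|m_0|^2+2N\kappa$, (3.4) follows. ∎

### 6.2. Proof of Proposition 3.2

(i) Suppose that $(X(0)+Y(0))e=0$ for some $e\ne0$. The linear conditions $Xe=Ye=Ze=Z^Te=0$ hold initially and are preserved by (3.1). So convergence fails.

Now suppose that $X(0)+Y(0)>0$, and let $(\alpha,\beta)\in\ker\Sigma(t_1)$ with $t_1>0$. Extend $(\alpha,\beta)$ backwards in time by $\dot\alpha=X\beta$, $\dot\beta=\gamma\beta-\alpha$. Then $\alpha\cdot\hat q+\beta\cdot\hat p$ is a martingale that vanishes at $t_1$, and its quadratic variation is $2\gamma\int\beta\cdot X\beta\,dt$. Hence the martingale and $X\beta$ both vanish on $[0,t_1]$. In particular $\alpha$ is constant and $\beta\cdot\hat q\equiv0$.

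Differentiating the last identity gives $\beta\cdot\hat p=\alpha\cdot\hat q$. Their sum is zero, so both vanish. Differentiating $\alpha\cdot\hat q\equiv0$ gives $\alpha\cdot\hat p\equiv0$. Thus $\alpha(0)$ and $\beta(0)$ lie in $\ker(X(0)+Y(0))=\{0\}$, and so $\Sigma(t_1)>0$.

(ii) Take $\Sigma(0)=\theta I$ with $0<\theta<1$. All blocks remain scalar, so $\Sigma=\Sigma_x$ for a function $x=1+u$ with $r=0$. Put
$$
J=\ddot u+(3\gamma-\lambda)\dot u+(4\gamma/\lambda)u+3u^2 .
$$
From $r=0$ and (3.2) we get $\dot J+\lambda J=(3\lambda-4\gamma)u^2\le0$. Initially $\dot u=0$ and $\ddot u=-2u(1+u)$, so $J(0)=u(4\gamma/\lambda-2+u)<0$. Hence $|J(t)|\ge|J(0)|e^{-\lambda t}$.

Since $\Sigma$ is bounded, (3.1) gives $|J|\le c|\Sigma-I|\le c'W_2(\rho_t,\Pi)$. This proves the first claim, and also the second when $\omega=\lambda$.

If $\omega<\lambda$, take $\Sigma(0)=I$. Then $X\equiv I$, and the mean of $q$ solves $\ddot m+\gamma\dot m+m=0$. Choose a slowest mode of this equation. ∎

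### 6.3. Proof of Proposition 4.2

For a prescribed continuous path $C(\cdot)$ near $C(0)>0$, equation (1.1) has Lipschitz drift and additive noise. By synchronous coupling, the map $C(\cdot)\mapsto\operatorname{Cov}(q(\cdot))$ is a contraction on short time intervals. So there is a unique local solution. It continues as long as $C$ and $C^{-1}$ stay bounded.

**Step 1: a moving frame.** Solve $\dot S=\frac12\dot CC^{-1}S$ with $S(0)=C(0)^{1/2}$. Then $SS^T=C$, since both sides solve the same linear equation. Put $v=S^{-1}p$ and $\xi=S^{-1}\hat q$. The matrix
$$
\Theta=S^{-1}\dot S=\tfrac12S^{-1}\dot CS^{-T}
$$
is the symmetric part of $\mathbb E[\xi\otimes v]$. For another Brownian motion $W'$,
$$
dq=Sv\,dt,\qquad dv=-S^T\nabla\Phi\,dt-(\gamma+\Theta)v\,dt+\sqrt{2\gamma}\,dW'.\tag{6.3}
$$

Let $\mu=\pi\otimes\mathsf N(0,I)$, and let $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and adjoints refer to $L^2(\mu)$. The density $h=1+f$ of $(q,v)$ with respect to $\mu$ satisfies
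$$
\partial_th+(Sv\cdot\nabla_q-S^T\nabla\Phi\cdot\nabla_v)h=-\nabla_v^*(\gamma\nabla_vh+h\Theta v).\tag{6.4}
$$
We have $H=\int h\log h\,d\mu$ and $\chi=\|f\|$.

Gaussian integration by parts gives $\|g\Theta v\|^2=|\Theta|_F^2\|g\|^2+2\langle g\Theta v,\Theta\nabla_vg\rangle$. Hence
$$
\|g\Theta v\|\le|\Theta|_F\|g\|+2|\Theta|\,\|\nabla_vg\|.\tag{6.5}
$$

Consider a time interval $[0,T]$ on which $|\Theta|\le\gamma/4$. The calculations below are justified there by the usual linear theory, as follows. By (6.5), the bilinear form associated with the right side of (6.4) is bounded on $V=\{g:g,\nabla_vg\in L^2(\mu)\}$, and is coercive up to a multiple of $\|g\|^2$. Lions' theorem, used as in [6, Appendix A], gives a weak solution in $L^2(0,T;V)$. It is the density of (6.3), by duality with the backward Kolmogorov equation, whose solutions are $C_b^2$ under Assumption 4.1.

The transport field is Lipschitz and preserves $\mu$. Cut-off, mollification and the commutator lemma of [7] therefore give $h\in C([0,T];L^2(\mu))$ and
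$$
\frac d{dt}\int\beta(h)\,d\mu=-\int\beta''(h)\big(\gamma|\nabla_vh|^2+h\,\Theta v\cdot\nabla_vh\big)\,d\mu\tag{6.6}
$$
for every $\beta\in C^2$ with bounded second derivative.

**Step 2: entropy.** Let $\mathcal I=\int|\nabla_vh|^2h^{-1}d\mu$. Take $\beta(s)=(s+\delta)\log(s+\delta)$ in (6.6), and let $\delta\to0$ by monotone and dominated convergence. This gives
$$
\dot H=-\gamma\mathcal I-\int\Theta v\cdot\nabla_vh\,d\mu\le-\gamma\mathcal I+\sqrt{\mathcal I}\,|\Theta|_F\,|\mathbb E\,v\otimes v|^{1/2}.
$$

Talagrand's inequality [17] states that $W_2^2\le2\,\mathrm{KL}$ relative to a standard Gaussian. Applied to the law of $v$, and to its conditional law given $q$, it yields
$$
|\mathbb E\,v\otimes v|^{1/2}\le1+\sqrt{2H},\qquad \mathbb E\big|\mathbb E[v|q]\big|^2\le2H .
$$
The components of $\xi$ are orthonormal functions of $q$, and $\mathbb E[v|q]=\mathbb E[\nabla_v\log h\,|\,q]$. So Bessel's inequality gives
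$$
|\Theta|_F^2\le\mathbb E\big|\mathbb E[v|q]\big|^2\le\min\{2H,\mathcal I\}.\tag{6.7}
$$

Consequently $\dot H\le-(\gamma-1-\sqrt{2H})\mathcal I$. Under (4.1) it follows that
$$
\dot H\le-\tfrac\gamma3\mathcal I,\qquad |\Theta|\le\sqrt{2H(0)}<\gamma/4 .\tag{6.8}
$$
The strict bound on $\Theta$ holds at $t=0$ by (6.7). By continuity, (6.8) holds on the whole interval of existence.

**Step 3: a Lyapunov functional.** Let $D=\|\nabla_vf\|^2$. Equations (6.5)–(6.7) give
$$
\frac d{dt}\chi^2\le-\gamma D+2|\Theta|_F\|h\|\sqrt D\le-\frac\gamma2D+\frac2\gamma\,\mathcal I\,(1+\chi^2).
$$
Define $\mathcal F=(1+\chi^2)\exp(6H/\gamma^2)-1$. By (4.1) and $H\le\chi^2$, the exponent is at most $\min\{1/6,\ 8\chi^2/3\}$. Together with (6.8) this gives
$$
\dot{\mathcal F}\le-\tfrac\gamma2D,\qquad \chi^2\le\mathcal F\le\tfrac{11}3e^{1/6}\chi^2\le4.4\,\chi^2.\tag{6.9}
$$
In particular $\chi(t)^2\le5\chi(0)^2$.

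Let $e$ be a unit vector and $\sigma^2=e\cdot Ce=1+\langle(e\cdot q)^2,f\rangle-\langle e\cdot q,f\rangle^2$. The Poincaré inequality gives $\operatorname{Var}_\pi((e\cdot q)^2)\le4P$. The Chebyshev and Cauchy–Schwarz inequalities give $3/4\le\mathbb P(|e\cdot\hat q|\le2\sigma)\le\|h\|\sqrt{4b\sigma}$. Therefore
$$
|C-I|\le2\sqrt P\chi+\chi^2,\qquad C\ge\big(8b(1+\chi^2)\big)^{-2}.\tag{6.10}
$$
So the solution is global.

**Step 4: hypocoercivity.** Suppose that $|S|,|S^{-1}|\le\Lambda$ on $[t_0,\infty)$. Let $\varrho$, $j$ and $\mathsf s$ be the Gaussian averages in $v$ of $f$, $vf$ and $(v\otimes v-I)f$. Expansion in Hermite polynomials gives
$$
\|j\|^2+\|\mathsf s\|^2\le D,\qquad \|\varrho\|^2+\|j\|^2\le\chi^2\le\|\varrho\|^2+D .
$$

Let $\varphi$ be the mean zero solution of $-\Delta\varphi+\nabla\Phi\cdot\nabla\varphi=\varrho$. The Poincaré inequality and Bochner's identity give
$$
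\|\nabla\varphi\|^2\le P\|\varrho\|^2,\qquad \|\nabla^2\varphi\|^2=\|\varrho\|^2-\langle\nabla\varphi,\nabla^2\Phi\,\nabla\varphi\rangle\le(1+KP)\|\varrho\|^2 .
$$
Testing (6.4) with a function $\zeta(q)$ gives $\langle\nabla\dot\varphi,\nabla\zeta\rangle=\langle Sj,\nabla\zeta\rangle$. Hence $\|\nabla\dot\varphi\|\le\Lambda\|j\|$.

Set $\mathcal J=\langle j,S^{-1}\nabla\varphi\rangle$. Since $\nabla^2\Phi$ is bounded, $\nabla_q^*$ maps $H^1(\pi)$ boundedly to $L^2(\pi)$. So (6.4) may be tested with $v\cdot\psi(q)$ for any $\psi\in H^1(\pi)$. The field $\psi=S^{-1}\nabla\varphi$ is continuous in time with values in $H^1$, and $C^1$ with values in $L^2$, so the product rule applies. Using $\frac d{dt}S^{-1}=-\Theta S^{-1}$, we get
$$
\dot{\mathcal J}=-\|\varrho\|^2+\langle\mathsf s,S^{-1}\nabla^2\varphi\,S\rangle-\langle j,(\gamma+2\Theta)S^{-1}\nabla\varphi\rangle+\langle j,S^{-1}\nabla\dot\varphi\rangle .
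$$

Put $\Xi=\Lambda^4P(\gamma^2+K)$. Since $\Lambda,P\ge1$ and $\gamma\ge3/2$, Young's inequality gives
$$
\dot{\mathcal J}\le-\tfrac12\|\varrho\|^2+\big[\Lambda^4(1+KP)+\tfrac94\gamma^2\Lambda^2P+\Lambda^2\big]D\le-\tfrac12\chi^2+4\Xi D .
$$
Choose $\varepsilon=\gamma/(8\Xi)$. Then $\varepsilon|\mathcal J|\le\varepsilon\Lambda\sqrt P\chi^2/2\le\chi^2/24$. By (6.9), $\frac d{dt}(\mathcal F+\varepsilon\mathcal J)\le-\varepsilon\chi^2/2$. Therefore
$$
\chi(t)^2\le5\chi(t_0)^2e^{-\varepsilon(t-t_0)/10}=5\chi(t_0)^2e^{-4\nu(t-t_0)/\Lambda^4}.\tag{6.11}
$$

**Step 5: conclusion.** By (6.10), estimate (6.11) applies from $t_0=0$ with a constant $\Lambda_0$ depending only on $P$, $b$ and $\chi(0)$. Hence $\chi^2\le1/(25P)$ for $t\ge T$, where
$$
\nu T=\tfrac14\Lambda_0^4\log_+(125P\chi(0)^2).
$$
For such $t$, (6.10) gives $|C-I|\le1/2$. So (6.11) applies from $t_0=T$ with $\Lambda^4=4$. This proves (4.2) with $c_*=25e^{\nu T}$. ∎

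### 6.4. Proof of Proposition 4.4

A Lipschitz perturbation of a Gaussian potential satisfies a log-Sobolev inequality [1], and hence a Poincaré inequality. So Assumption 4.1 holds. It suffices to show that, for large $t$, we have $\chi(t)<\infty$ and $H(t)\le c\sqrt\gamma$. Indeed, (4.1) then holds at time $t$ if $\gamma$ is large, and Proposition 4.2 applies from that time.

We use the coordinates in which $\Phi=|q|^2/2+\Psi$, with $\Psi(0)=0$, and write $X,Z,Y$ for the covariance blocks. Constants $c$ depend only on $N$ and $L$, and $\gamma$ is large compared with them. "Eventually" means after a time that may depend on $\gamma$ and $\rho_0$.

The *linear process* is (1.1) with $\Psi$ deleted and with the same path $C=X(\cdot)$. Start both processes from the same law at time $s$. By Girsanov's theorem, the law of $z(t)$ has a density $\ell$ relative to that of the linear process, and
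$$
\mathbb E_{\rm lin}\,\ell^{\,n}\le\exp\Big(\frac{n^2L^2(t-s)}{4\gamma}\sup_{[s,t]}|X|\Big),\qquad n\ge1.\tag{6.12}
$$

**Step 1: an upper bound on $X$.** Let $g=\nabla\Psi-\mathbb E\nabla\Psi$, so that $\mathbb E|g|^2\le L^2$. Put
$$
\mathcal E=\tfrac14\big(\mathbb E|\hat p|^2+\mathbb E|\hat p+\gamma\hat q|^2+|X|_F^2\big).
$$
Itô's formula gives
$$
\dot{\mathcal E}=-\tfrac\gamma2(\operatorname{tr}Y+|X|_F^2)+\gamma\operatorname{tr}X-\mathbb E\big[(\hat p+\tfrac\gamma2\hat q)\cdot Xg\big].
$$
The last term is at most $L|X|_F\sqrt{\operatorname{tr}Y}+\frac\gamma2L|X|_F^{3/2}$ in modulus. For $\gamma\ge2L$ we obtain
$$
\dot{\mathcal E}\le-\tfrac\gamma8(\operatorname{tr}Y+|X|_F^2)+c\gamma\le-\mathcal E/(c\gamma)+c\gamma .
$$
So $\mathcal E$ is bounded, and $X$ extends continuously to any finite endpoint of the interval of existence.

As $X>0$ before that endpoint, the linear process is controllable. It therefore has a Lebesgue density at every positive time, including the endpoint. By (6.12) so does $z$. Thus $\Sigma(t)>0$ for $t>0$, and the solution is global.

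Eventually $\mathcal E\le c\gamma^2$. Since $\gamma^2\operatorname{tr}X\le8\mathcal E$, eventually $X\le c$.

**Step 2: a lower bound on $X$.** Put $u=\hat p/\gamma$, $w=\hat q+u$ and $F=\hat q+g$. Eventually $\mathbb E|F|^2\le c$, and
$$
dw=-\gamma^{-1}XF\,dt+\sqrt{2X/\gamma}\,dW,\qquad du=-\gamma u\,dt+dw .
$$
Fix a unit vector $e$. Let $\mathsf x,\mathsf w,\mathsf u$ be the variances of $e\cdot\hat q$, $e\cdot w$ and $e\cdot u$. Since $|Xe|^2\le c\mathsf x$ and $\mathsf x\le2\mathsf w+2\mathsf u$,
$$
\dot{\mathsf w}\ge\frac2\gamma\big(\mathsf x-c|Xe|\sqrt{\mathsf w}\big)\ge-\frac c\gamma\mathsf w,\qquad \dot{\mathsf u}\le-2\gamma\mathsf u+\frac c\gamma(\mathsf u+\mathsf w).\tag{6.13}
$$
Hence $\frac d{dt}(\mathsf u/\mathsf w)\le-\gamma\,\mathsf u/\mathsf w+c/\gamma$. So eventually $\mathsf u\le c\gamma^{-2}\mathsf w$, uniformly in $e$. With $U=\operatorname{Cov}(w)$ and $\Theta$ as in (6.3), this implies
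$$
|U^{-1/2}XU^{-1/2}-I|\le c/\gamma,\qquad Y\le cX,\qquad |\Theta|\le c .
$$

Let $\sigma^2$ be the least eigenvalue of $U$, with unit eigenvector $e$. Then $\mathsf x\ge(1-c/\gamma)\sigma^2$ and $|Xe|\le\sigma^2+c\sigma/\gamma$. By (6.13), for almost every large $t$,
$$
\frac d{dt}\sigma^2\ge\frac{2\sigma^2}\gamma\Big(1-\frac c\gamma-c\sigma\Big).
$$
So eventually $1/c\le X\le c$.

**Step 3: the mean and the propagator.** The mean solves $\dot q=p$, $\dot p=-X(q+\bar g)-\gamma p$ with $|\bar g|\le L$. For any solution of this equation, put $u=p/\gamma$ and $w=q+u$. Eventually
$$
\frac12\frac d{dt}(|w|^2+|u|^2)=-\frac1\gamma(w+u)\cdot X(w-u+\bar g)-\gamma|u|^2\le-\frac{|w|^2+|u|^2}{c\gamma}+\frac{c|\bar g|^2}\gamma .
$$
So eventually $|\mathbb Eq|\le c$. The momentum equation then gives $|\mathbb Ep|\le c$ eventually, and hence $\mathbb E(|q|^2+|v|^2)\le c$.

Let $M(t,s)$ be the propagator of the linear process in the variables $(q,v)$. Taking $\bar g=0$ above gives, for all large $s$ and all $t\ge s$,
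$$
|M(t,s)|\le c\gamma\,e^{-(t-s)/(c\gamma)}.
$$

By (6.3), the covariance $Q(t,s)$ of the noise accumulated by the linear process satisfies
$$
\begin{aligned}
Q(t,s)&=\int_s^tM(t,\tau)\operatorname{diag}(0,2\gamma)M(t,\tau)^Td\tau,\\
I-M(t,s)M(t,s)^T&=\int_s^tM(t,\tau)\operatorname{diag}(0,2\gamma+2\Theta)M(t,\tau)^Td\tau .
\end{aligned}
$$
Eventually $|\Theta|\le\gamma/10$. So for large $s$,
$$
\tfrac{10}{11}(I-MM^T)\le Q(t,s)\le\tfrac{10}9.\tag{6.14}
$$

**Step 4: the divergences.** Let $\tilde\rho$ be the Lebesgue density of $\zeta=(q,v)$ at a large time $t$, and take $s=t-\gamma^{3/2}$. Then $|M(t,s)|\le1/2$, so $Q(t,s)\ge1/2$. The transition density of the linear process is therefore at most $c$.

Condition on $\zeta(s)$ and use (6.12) with $n=2$. By convexity, $\int\tilde\rho^2\le ce^{c\sqrt\gamma}$. Jensen's inequality now gives
$$
H(t)\le\log\int\tilde\rho^2+c(1+\mathbb E|\zeta|^2)\le c\sqrt\gamma .
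$$

Next start the linear process from $\rho_0$ at time $0$, and let $\rho_{\rm lin}$ be its density at time $t$. Fix a large $s$. We have $M(t,0)\to0$ as $t\to\infty$, and by (6.14)
$$
0<Q(t,0)=Q(t,s)+M(t,s)Q(s,0)M(t,s)^T\le\tfrac54
$$
for large $t$. The inequality $\frac25|\zeta-\zeta'|^2\ge\frac38|\zeta|^2-6|\zeta'|^2$ then gives
$$
\rho_{\rm lin}(\zeta)\le c_t\,e^{-3|\zeta|^2/8}\ \mathbb E\,e^{6|M(t,0)\zeta(0)|^2}.
$$
The expectation is finite for large $t$. The density of $\mu$ is at least $c^{-1}e^{-|\zeta|^2/2-L|\zeta|}$, and $9/8>1$. Using (6.12) with $n=4$, we conclude that
$$
1+\chi(t)^2=\int\frac{\ell^2\rho_{\rm lin}^2}\mu\le\Big(\int\ell^4\rho_{\rm lin}\Big)^{1/2}\Big(\int\frac{\rho_{\rm lin}^3}{\mu^2}\Big)^{1/2}<\infty .\qquad∎
$$

### 6.5. Proof of Proposition 4.5

**Step 1: a dispersion relation.** Suppose that the normalized potential is even in $q_1$ and in $q_2$. For $\operatorname{Re}s>0$ put
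$$
g=p_1p_2-s(s-\mathcal L^*)^{-1}(p_1p_2)\in L^2(\Pi).
$$
Then $sg=\mathcal L^*(g-p_1p_2)$. The function $g$ is odd in $(q_1,p_1)$ and odd in $(q_2,p_2)$. So $\int g\,d\Pi=0$ and $\frac12p\cdot E(g)p=E_{12}(g)p_1p_2$.

Thus $e^{st}g$ is a nonzero solution of (4.3) provided that $E_{12}(g)=1$. This condition reads
$$
\mathcal D(s):=1+s\int_0^\infty e^{-st}\,\mathbb E\big[q_1(t)q_2(t)p_1(0)p_2(0)\big]\,dt=0 .\tag{6.15}
$$
The expectation refers to (1.1) with $C$ frozen at $I$, started from $\Pi$. By stationarity and the Cauchy–Schwarz inequality, it is bounded uniformly in $t$ and $\gamma$.

As $\gamma\to0$ the trajectories converge to the Hamiltonian ones. Hence $\mathcal D$ converges, locally uniformly in $\operatorname{Re}s>0$, to its value at $\gamma=0$. That limit is not identically zero, since it tends to $1$ as $s\to+\infty$. By Hurwitz's theorem, it suffices to find a potential for which $\mathcal D$ has a zero with $\operatorname{Re}s>0$ at $\gamma=0$.

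**Step 2: the potential.** Let $\theta>0$ be small. Define $\alpha,\beta,a,d>0$ by
$$
\beta=1+\sqrt6,\qquad \alpha^2=\frac{1-\theta}{1-\theta/\beta^2},\qquad 1+a=\frac{\beta^2}{\alpha^2},\qquad \frac\alpha\beta e^{-d}=\frac\theta{1-\theta}.
$$
Choose smooth functions $\eta,\tau:\mathbb R\to[0,1]$. Let $\eta$ be even, compactly supported and equal to $1$ on $[-1,1]$. Let $\tau=0$ on $(-\infty,-1]$ and $\tau=1$ on $[1,\infty)$. For $n\ge2$ set, before normalization,
$$
\Phi_n(q)=\tfrac12|q|^2+n\,\eta(nq_3)+\eta(q_2/n)\,\tau(nq_3)\big(\tfrac a2q_2^2+d\big).
$$
The perturbation of $|q|^2/2$ is non-negative, and it is bounded together with all its derivatives. By symmetry the target has diagonal covariance.

Let $n\to\infty$. By dominated convergence, the mass of $\{q_3>0\}$ tends to $\theta$, and the variance of $q_2$ tends to $1-\theta+\theta/(1+a)=\alpha^2$. The variance of $q_1$ is $1$. All moments are bounded uniformly in $n$.

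At $\gamma=0$ the energy is conserved, and it is less than $n$ with probability tending to one. On that event $|nq_3|>1$ and $|q_2|<n$ for all time. So $q_3$ keeps its sign, and $q_1,q_2$ perform harmonic oscillations.

In the normalized dynamics, the squared frequency of each oscillation is the variance times the stiffness. The frequency of $q_1$ is therefore $1$. That of $q_2$ tends to $\alpha$ on $\{q_3<0\}$ and to $\beta$ on $\{q_3>0\}$. The complementary event contributes $o(1)$ by Hölder's inequality. So the expectation in (6.15) converges boundedly to
$$
\sin t\,\Big[(1-\theta)\frac{\sin\alpha t}\alpha+\theta\,\frac{\sin\beta t}\beta\Big].
$$
Consequently $\mathcal D$ converges, locally uniformly in $\operatorname{Re}s>0$, to
$$
\mathcal D_\infty=1+(1-\theta)G_\alpha+\theta G_\beta,\qquad G_\sigma(s)=\frac{2s^2}{(s^2+(\sigma-1)^2)(s^2+(\sigma+1)^2)}.
$$

**Step 3: the resonance.** Put $s^2=-6+\sqrt\theta\,\zeta$. We have $\alpha=1+O(\theta)$, $(\beta-1)^2=6$ and $(\beta+1)^2=10+4\sqrt6$. Hence, as $\theta\to0$,
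$$
\theta^{-1/2}\mathcal D_\infty\longrightarrow-\frac\zeta2-\frac3{(1+\sqrt6)\,\zeta},
$$
locally uniformly in $\zeta\ne0$. The limit has two nonzero, purely imaginary roots.

By Hurwitz's theorem, for small $\theta$ the function $\mathcal D_\infty$ vanishes at a non-real value of $s^2$. One of the two square roots has $\operatorname{Re}s>0$. Fix such a $\theta$. By Step 2 and Hurwitz's theorem again, the zero persists for $\Phi_n$ with $n$ large. Step 1 completes the proof. ∎
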